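# Closed-Form Marginal Likelihoods and the Characterization of Gaussian Directed Acyclic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a suitable prior, the marginal likelihood of a Gaussian Directed Acyclic Graphical (DAG) model is a product of powers of polynomials in the sample covariance matrix. We show that this property characterizes DAG models. Consider any closed set of nonsingular multivariate normal distributions that does not depend on the origins and units of the variables. We prove that it is the support of a prior with a closed-form marginal likelihood if and only if its maximum likelihood estimator is rational, and that this happens if and only if it is a DAG model. No graph, independence assertion, or smoothness condition is assumed. The result therefore covers linear systems with feedback, correlated errors, and hidden variables. The proof determines all solutions of the homaloidal partial differential equation that are invariant under changes of units and have a positive-definite logarithmic gradient at one point.

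## 1 Introduction

A *Gaussian model* for variables $X_1,\dots,X_n$ is a set of nonsingular normal distributions, each specified by a mean vector $\mu$ and a precision matrix $W$. The *Gaussian DAG model* of a directed acyclic graph $\mathcal G$ consists of the distributions generated by the regressions
$$X_i=m_i+\sum_{j\in \mathrm{pa}(i)}b_{ji}X_j+\epsilon_i .$$
Here $\mathrm{pa}(i)$ is the set of parents of $i$, the errors are independent and normal, and the intercepts, coefficients, and error variances are free. We write $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$.

A Bayesian comparison of models requires the marginal likelihood $p(d\mid m)$ of the data $d$ under each candidate $m$. Extending work of Dawid and Lauritzen (1993), Geiger and Heckerman (2002) constructed priors for DAG models under which
$$p(d\mid m)=\prod_{i=1}^n\frac{p(d^{\mathrm{fa}(i)}\mid m_c)}{p(d^{\mathrm{pa}(i)}\mid m_c)},\tag{1}$$
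where $m_c$ is the unrestricted model and $d^C$ denotes the observations of the variables in $C$. Each factor is a constant times a power of a determinant (see also Kuipers, Moffa, and Heckerman, 2014). They also proved that, for $n\ge3$, their assumptions force the prior for $m_c$ to be normal-Wishart.

That characterization fixes the models and determines the prior. We leave the prior free and determine the models. Many Gaussian models of interest involve feedback, correlated errors, or hidden variables, and their marginal likelihoods are usually approximated. One might hope that a well-chosen prior would give some of them an exact formula like Equation 1. We show that this is possible only when the model is already a DAG model.

The parallel question for maximum likelihood has been studied in algebraic statistics. Discrete models with a rational maximum likelihood estimator were classified by Huh (2014) and by Duarte, Marigliano, and Sturmfels (2021). An undirected Gaussian graphical model has a rational estimator exactly when its graph is chordal (Sturmfels and Uhler, 2010; Améndola, Dinu, Michałek, and Vodička, 2024). Drton (2018) discusses the likelihood equations of structural equation models. The work closest to ours is that of Améndola, Gustafsson, Kohn, Marigliano, and Seigal (2023). They showed that Gaussian models with a rational estimator correspond to solutions of a nonlinear equation, the *homaloidal PDE*, and they left open the problem of finding its solutions. Further examples were given by Cox, Misra, and Semnani (2024). We solve this problem for statistical models that do not depend on units.

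Section 2 passes from closed-form marginal likelihoods to the homaloidal PDE. Section 3 develops the geometry of its solutions, and Section 4 finds all the invariant ones. Section 5 draws the statistical consequences, of which the main one is the following.

**Theorem** *Let $m$ be a nonempty closed set of nonsingular $n$-variate normal distributions that is preserved by every change of origin and unit of each variable. The following are equivalent: $m$ is the support of a prior with a closed-form marginal likelihood; $m$ has a rational maximum likelihood estimator; $m$ is a Gaussian DAG model.*

The terms are defined in Section 2, and the statement is proven as Theorem 9. The graph, its orientation, and its acyclicity are all conclusions of the theorem.

## 2 Models with a Closed-Form Marginal Likelihood

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}\{AB\}$, and let $\mathbb S_+$ be the cone of positive-definite matrices. We write $|A|$ for a determinant, $A'$ for a transpose, $A_C$ for a principal submatrix, and $\#C$ for a cardinality. For vectors, $u\circ w=uw'+wu'$, and $E_{ij}=e_i\circ e_j$. A vector indexed by a subset of the variables is extended by zeros when necessary.

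**Assumption 1 (Invariance)** *The model is nonempty, is closed in the set of nonsingular normal distributions, and is preserved by the transformations $X_i\mapsto a_iX_i+b_i$ with $a_i>0$.*

Under this assumption $\mu$ is free, and $W$ ranges over a relatively closed set $M\subseteq\mathbb S_+$ such that $DMD=M$ for every positive diagonal $D$. Any nonempty closed set of nonsingular correlation matrices defines such a model. So does the closure of any linear structural equation model whose error variances are free and whose other parameters are each free or zero, with cycles and hidden variables allowed. The assumption fails for a model that equates the variances of two variables.

Let $\bar x$ and $S$ be the mean and covariance matrix, with divisor $N$, of a sample of size $N$. Define
$$\ell(W,S)=\langle W,S\rangle-\log|W|-n,\qquad f(S)=\min_{W\in M}\ell(W,S).$$
For $S\in\mathbb S_+$ the minimum is attained, and the minimizers are the maximum likelihood estimates of $W$. The function $f$ is concave. Wherever it is differentiable, the estimate is unique and equals $\nabla f(S)$. Since $\ell(W,S)\ge\log|S|$, with equality only at $W=S^{-1}$,
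$$M=\{W\in\mathbb S_+: f(W^{-1})=-\log|W|\}.\tag{2}$$
We say that the estimator is *rational* if $\nabla f$ agrees with a rational map almost everywhere on $\mathbb S_+$.

For a proper prior $\pi$, the marginal likelihood is a constant depending on $N$ times
$$\int\exp\Big\{-\tfrac N2\big[\ell(W,S)+(\bar x-\mu)'W(\bar x-\mu)\big]\Big\}\,d\pi(\mu,W).\tag{3}$$

**Assumption 2 (Closed form)** *The model is the support of a prior with the following property. For some value of $\bar x$, some integer $r$, and infinitely many $N$,*
$$p(d\mid m)=c_N\prod_{j=1}^r q_{jN}(S)^{a_{jN}}\qquad(S\in\mathbb S_+),$$
*where the $q_{jN}$ are polynomials of degree at most $r$, positive on $\mathbb S_+$, and $c_N$ and $a_{jN}$ are real numbers.*

The constants, exponents, and coefficients may depend on $N$ in any way. The prior need not be conjugate or have a density. Equation 1 shows that DAG models satisfy this assumption.

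**Lemma 1** *Assumptions 1 and 2 imply that the maximum likelihood estimator is rational.*

**Proof:** Let $f_N(S)$ be $-2/N$ times the logarithm of (3). By Hölder's inequality, $f_N$ is concave. The $L^N(\pi)$ norms of a bounded continuous function converge to its supremum on the support of $\pi$, so $f_N\to f$ pointwise. Hence $\nabla f_N\to\nabla f$ wherever $f$ is differentiable (Rockafellar, 1970, Theorem 24.5), which is almost everywhere.

By Assumption 2, $b_N\nabla f_N=A_N$ for a nonzero polynomial $b_N$ and a polynomial matrix $A_N$, both of degree at most $r^2$. Normalize the joint coefficient vector of $(A_N,b_N)$ and pass to a convergent subsequence. We obtain $b\nabla f=A$ almost everywhere with $(A,b)\neq0$, and therefore $b\ne0$. $\Box$

Suppose that the estimator is rational. Because $M$ is a cone, $\langle\nabla f(S),S\rangle=n$, and so $f=-\log|\nabla f|$ almost everywhere. Thus $F=e^f$ is rational and satisfies
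$$F(S)\,|\nabla\log F(S)|=1,\tag{4}$$
$$F(DSD)=|D|^2F(S)\quad\text{for all nonsingular diagonal }D.\tag{5}$$
Equation 5 extends from positive $D$ to all signs because $F$ is rational. Equation 4 is the homaloidal PDE of Améndola et al. (2023), written for the reciprocal of their unknown.

From now on we work with $F$ alone. Write $F=p/q$ in lowest terms, and call $S$ *regular* if $p(S)q(S)\neq0$. Put
$$W(S)=\nabla F(S)/F(S),\qquad \Sigma(S)=W(S)^{-1}.$$
A real rational function $F$ on $\mathbb S$ is *admissible* if it is homogeneous of degree $n$, satisfies Equation 4, and has $W(S)\in\mathbb S_+$ at some regular $S$. It is *invariant* if it satisfies Equation 5. More generally, we say that a change of variables $G$ *preserves* $F$ if $F(GSG')=|G|^2F(S)$. For any nonsingular $G$, the function $F(GSG')/|G|^2$ is admissible when $F$ is.

For the model of a DAG $\mathcal G$, the function $F$ is the product of the residual variances,
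$$F_{\mathcal G}(S)=\prod_{i=1}^n\frac{|S_{\mathrm{fa}(i)}|}{|S_{\mathrm{pa}(i)}|}.$$

**Theorem 2** *Every invariant admissible function is equal to $F_{\mathcal G}$ for some DAG $\mathcal G$.*

The proof has three parts. We find a principal minor of order at least two that divides $p$. We deduce that the estimator reproduces one of the sample regressions exactly. We then delete this regression and apply induction.

## 3 The Geometry of a Rational Estimator

In this section $F$ is admissible but need not be invariant. Let $H(S)$ be minus the derivative of $W$ at $S$, a self-adjoint operator on $\mathbb S$. Call a regular point $S$ *ordinary* if $W(S)\in\mathbb S_+$ and $H(S)$ has maximal rank. The ordinary points form a nonempty open set.

Let $S_0$ be ordinary, and put $W_0=W(S_0)$ and $\Sigma_0=W_0^{-1}$. A small neighborhood of $S_0$ is mapped by $W$ onto an analytic manifold $\mathcal W$, whose tangent space at $W_0$ is the range $\mathcal T$ of $H(S_0)$. The matrix $W_0$ is a critical point of $\ell(\cdot,S)$ on $\mathcal W$ exactly when $S$ lies in
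$$L=\Sigma_0+\mathcal T^\perp .$$
The Hessian at this critical point is the bilinear form on $\mathcal T$ given by
$$Q_S=g+\langle S-\Sigma_0,\mathrm{II}\rangle,\qquad g(B_1,B_2)=\operatorname{tr}\{\Sigma_0B_1\Sigma_0B_2\},$$
where $\mathrm{II}$ is the second fundamental form of $\mathcal W$. The first part of the next lemma rests on the classical fact that gradient maps have linear fibers.

**Lemma 3** *(i) $S_0\in L$, $\langle W_0,S\rangle=n$ for all $S\in L$, and $W(S)=W_0$ at every regular $S\in L$.*

*(ii) A point $S\in L$ is regular if and only if $Q_S$ is nondegenerate. In that case $H(S)$ has range $\mathcal T$ and*
$$Q_S(H(S)Y,B)=\langle Y,B\rangle\qquad(Y\in\mathbb S,\ B\in\mathcal T).\tag{6}$$

**Proof:** Homogeneity gives $\langle W,S\rangle=n$ and $H(S)S=W$. Differentiating Equation 4 gives $H(S)\Sigma=W$. Hence $W_0\in\mathcal T$ and $S_0-\Sigma_0\in\ker H(S_0)=\mathcal T^\perp$. The fiber of $W$ through $S_0$ has tangent space $\mathcal T^\perp$ at each of its points near $S_0$, so it contains an open piece of $L$. Part (i) follows because $W$ is rational.

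For $S\in L$ near $S_0$, the range of $H(S)$ lies in $\mathcal T$, and differentiating the critical point equation gives Equation 6. By rationality both statements hold at every regular $S\in L$. They imply that $Q_S$ is nondegenerate and that the range equals $\mathcal T$.

Conversely, suppose that $Q_S$ is nondegenerate. The implicit function theorem gives a critical point on $\mathcal W$ that depends analytically on data near $S$. By (i) it agrees with the map $W$ at regular points, so $W$ is analytic near $S$. Since $W=\nabla p/p-\nabla q/q$ has a pole along every complex component of $\{pq=0\}$, the point $S$ is regular. $\Box$

In particular, $\Sigma_0$ is regular. We next study the nonregular points of $L$. A *focal map* is an analytic map of constant rank, defined on an open set of ordinary points, which has the form
$$Z(S)=\Sigma(S)+\lambda(S)\,(S-\Sigma(S))$$
and takes only nonregular values. We always shrink its domain so that its image $\mathcal Z$ is a manifold and its fibers are connected. The next lemma is analogous to the fact that the curvature surfaces of a Dupin hypersurface are pieces of spheres or planes (Cecil and Ryan, 2015).

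**Lemma 4** *Let $Z$ be a focal map, let $Z_0=Z(S_0)$, and let $\mathcal N$ be the normal space of $\mathcal Z$ at $Z_0$.*

*(i) Every $B\in\mathcal N$ with $\langle B,\Sigma_0\rangle=0$ lies in $\mathcal T$ and in the kernel of $Q_{Z_0}$.*

*(ii) For all $Y$ in a nonempty open set, $F(Z_0+\tau Y)$ has a finite nonzero limit as $\tau\to0$.*

*(iii) $Z_0$ is not positive definite.*

*(iv) If $uu'\in\mathcal N$ and $u\ne0$, then every element of $\mathcal N$ has the form $u\circ w$.*

**Proof:** On the line through $\Sigma(S)$ and $S$, the polynomial $p$ is a nonzero multiple of $q$. So $p$ and $q$ both vanish on $\mathcal Z$. As they are coprime, $\dim\mathcal N=k+1$ with $k\geq1$. The line has finitely many nonregular points, so $Z$ is locally constant along it. Also $\lambda\neq0$, because $\Sigma(S)$ is regular.

Differentiate $\langle W,Z\rangle=n$ and use $dW\perp Z-\Sigma$ to get
$$\langle W,dZ\rangle=-d\log|W| .$$
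Hence $\log|W|$ is a function of $Z$, and so is the restriction of $\langle W,\cdot\rangle$ to the tangent space of $\mathcal Z$. Thus $W$ maps the $(k+1)$-dimensional fiber $Z^{-1}(Z_0)$ into $W_0+\mathcal N$, with constant determinant. On this fiber, $dW=0$ exactly when $dS$ is parallel to $S-\Sigma$. Its image is therefore, locally, a $k$-dimensional manifold $\Lambda$. Define the closed convex set
$$\Gamma=\{W\in(W_0+\mathcal N)\cap\mathbb S_+:\ |W|\ge|W_0|\}.$$
Because $\log|W|$ is strictly concave and $k\ge1$, the set $\Gamma$ has nonempty interior in $W_0+\mathcal N$, and $\Lambda$ is an open piece of its analytic boundary $\partial\Gamma$. Every point of $\Lambda$ is critical for $\ell(\cdot,Z_0)$ on $\mathcal W$, which proves (i). Moreover, $\Lambda$ spans $W_0+\mathcal N$ affinely. So $\langle W,Z_0\rangle=n$ on all of $W_0+\mathcal N$, and $Z_0\perp\mathcal N$.

Let $\sigma(Y)=\inf_{W\in\Gamma}\langle Y,W\rangle$. Let $\mathcal Y$ be the set of $Y\notin\mathcal N^\perp$ for which the infimum is attained. For such $Y$, a point $W\in\partial\Gamma$ is a minimizer exactly when $Y-sW^{-1}\perp\mathcal N$ for some $s>0$. The map
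$$(s,W)\ \mapsto\ \text{the projection of } sW^{-1}\text{ on }\mathcal N\tag{7}$$
is a local analytic diffeomorphism on $(0,\infty)\times\partial\Gamma$. Indeed, suppose that $cW^{-1}-sW^{-1}BW^{-1}\perp\mathcal N$ with $B$ tangent to $\partial\Gamma$. Pairing with $B$ gives $B=0$, and then $c=0$. Hence $\mathcal Y$ is open and $\sigma$ is analytic on it.

We claim that $\sigma$ is rational near $\Sigma_0$. Choose local coordinates $(a,b)$ on a hypersurface through $S_0$ transversal to $S_0-\Sigma_0$, so that $Z=\zeta(a)$ parameterizes $\mathcal Z$ and $W(0,b)$ parameterizes $\Lambda$. Consider the equation
$$\zeta(\tau\alpha)+\tau s\,[\Sigma(\tau\alpha,b)-\zeta(\tau\alpha)]=Z_0+\tau Y$$
in the unknowns $(\alpha,s,b)$. After we subtract $Z_0$ and divide by $\tau$, it is analytic, and at $\tau=0$ it reads
$$d\zeta(0)\,\alpha+s\,[\Sigma(0,b)-Z_0]=Y.$$
For $Y=\Sigma_0-Z_0$ it has the solution $(0,1,0)$, where the Jacobian is nonsingular by (7). It is therefore solvable for nearby $Y$ and small $\tau$.

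If $Y$ is regular, then $Z_0+\tau Y$ is regular for small $\tau\ne0$. Lemma 3 gives $W(Z_0+\tau Y)=W(\tau\alpha,b)$, which tends as $\tau\to0$ to the minimizer of $\langle Y,\cdot\rangle$ on $\Gamma$. This proves (ii). The limit of a rational function of $(\tau,Y)$ is rational in $Y$, so $\sigma$ is rational near $\Sigma_0-Z_0$. Since $\sigma(Y+Z_0)=\sigma(Y)+n$, the claim follows.

Suppose that $Z_0\in\mathbb S_+$. Then $\Gamma$ is compact, so $\mathcal Y$ is the complement of $\mathcal N^\perp$, which is connected. On this set $\sigma$ is a rational function homogeneous of degree one, so $\sigma(-Y)=-\sigma(Y)$. This makes every linear function constant on $\Gamma$, a contradiction. This proves (iii).

Suppose now that $uu'\in\mathcal N$. Then $\mathbb S_+\subseteq\mathcal Y$, so $\sigma$ is rational on $\mathbb S_+$. It suffices to show that the quadratic form of every $B\in\mathcal N$ vanishes on $u^\perp$. If it does not, move from $W_0$ in one of the directions $\pm B$ until the form first becomes singular on $u^\perp$, with null vector $x\perp u$. Each earlier matrix on this segment enters $\Gamma$ when a large multiple of $uu'$ is added. Hence $\inf_\Gamma x'Wx=0$.

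It follows that $\sigma(Y+txx')=o(t)$ as $t\to\infty$, for each $Y\in\mathbb S_+$. But this increasing function of $t$ is unbounded. Otherwise its minimizers would be bounded and satisfy $x'Wx\to0$, contrary to $|W|\ge|W_0|$. For generic $Y$ the function is rational in $t$, and a rational function that is $o(t)$ is bounded at infinity. This contradiction proves (iv). $\Box$

Part (iii) turns positivity at one point into a global statement.

**Lemma 5** *(i) $\log F$ extends to a concave, continuously differentiable function $f$ on $\mathbb S_+$, whose gradient $W(S)$ is positive definite everywhere. In particular, $F$ is increasing in the positive-semidefinite order, and $F(S)\ge|S|$.*

*(ii) Let $S\in\mathbb S_+$ be ordinary, and let $\alpha\le\beta$ be the extreme eigenvalues of $W(S)S$. Then $\alpha g\le Q_S\le\beta g$. Also, $-g\le\langle\xi,\mathrm{II}\rangle\le g$ whenever $\xi\perp\mathcal T$ and $\Sigma(S)\pm\xi\in\mathbb S_+$.*

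**Proof:** Start at the regular point $\Sigma_0\in\mathbb S_+$, where $W=W_0$, and move along a segment to any other regular point of $\mathbb S_+$. On this segment $W$ and $F$ are rational functions of one variable. As long as $W$ is positive definite, $\langle W,S\rangle=n$ bounds $W$. This bounds the derivative of $\log F$, and so keeps $|W|=1/F$ away from zero. Hence $W$ can neither have a pole nor become singular. Thus $W$ is positive definite and locally bounded on the regular points of $\mathbb S_+$, and $\log F$ has a locally Lipschitz extension $f$.

Next, $Q_S\ge0$ for all $S\in L\cap\mathbb S_+$. Otherwise $Q_S$ would have a negative eigenvalue for an open set of ordinary $S\in\mathbb S_+$. Since $Q_{\Sigma(S)}=g$, the segment from $\Sigma(S)$ to $S$ would contain a nonregular point, by Lemma 3. The first such point is a semialgebraic function of $S$, so it defines a focal map on a smaller open set. This contradicts Lemma 4(iii).

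Part (ii) follows by applying $Q\geq0$ at $\Sigma\pm\xi$, at $(S-a\Sigma)/(1-a)$ for $a<\alpha$, and at $(b\Sigma-S)/(b-1)$ for $b>\beta$. Here $\alpha\le1\le\beta$, because $\operatorname{tr}\{WS\}=n$.

By Equation 6, $H\ge0$ at the ordinary points of $\mathbb S_+$. So $f$ is concave on segments between such points, and hence on $\mathbb S_+$. At any $S\in\mathbb S_+$ and for regular $Y$, the function $F(S+tY)$ is rational and continuous at $t=0$, hence smooth there. The one-sided directional derivative of $f$ is therefore odd as well as concave, so it is linear. Thus $f$ is differentiable, and by concavity it is continuously differentiable. Equation 4 now holds throughout $\mathbb S_+$, so $W$ is positive definite there. Finally, $\operatorname{tr}\{WS\}=n$ gives $|WS|\le1$, that is, $F\ge|S|$. $\Box$

We call $\Sigma\in\mathbb S_+$ a *model point* if $F(\Sigma)=|\Sigma|$. At such a point $W(\Sigma)=\Sigma^{-1}$, and concavity gives $f(S)\le\ell(\Sigma^{-1},S)$. By Lemma 3 and continuity, the model points are exactly the values of $\Sigma(S)$ on $\mathbb S_+$. They therefore form a connected set.

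## 4 Characterization of Gaussian DAG Models

Let $F$ now be invariant and admissible. Differentiating Equation 5 gives $(WS)_{ii}=1$ for every $i$. Sign changes show that $W(I)$ is diagonal, so $W(I)=I$. Consequently, every positive diagonal matrix is a model point.

For a set $C$ of variables, let $F_C(S_C)=F(S_C\oplus I)$. For undirected graphs, this is the device by which Améndola et al. (2024) pass to an induced subgraph.

**Lemma 6** *$F_C$ is invariant and admissible. For $i\neq j$, the function $F(I+\rho E_{ij})$ is either $1$ or $1-\rho^2$.*

**Proof:** The function $F_C$ is rational, being the limit of $F(S_C\oplus I+\tau Y)$ as $\tau\to0$ for a fixed regular $Y$. Sign changes and $(WS)_{ll}=1$ give $W(S_C\oplus I)=\nabla\log F_C\oplus I$. The first assertion follows.

For two variables, the model points form a connected set that is closed under rescaling and contains $I$. If they are all diagonal, then $F=s_{11}s_{22}$. Otherwise the set has an interior point, and $F=|S|$. $\Box$

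In the second case we call $\{i,j\}$ an *edge* of $F$. The next lemma supplies a principal minor that divides $p$. It is proven in the appendix. We write $1_C$ for the indicator vector of $C$.

**Lemma 7** *Suppose that Theorem 2 holds for fewer than $n$ variables, and that $F\ne\prod_i s_{ii}$. Then there is a set $C$ with $\#C\ge2$ such that $|S_C|$ divides $p$. Furthermore, there is a matrix $Z_*\in\mathbb S$ with $Z_*1_C=0$ such that*
$$\lim_{\tau\to0}F(Z+\tau Y)=0$$
*for all regular $Y\in\mathbb S_+$ and all $Z$ near $Z_*$ with $(Z1_C)_C=0$.*

We now show that the estimator reproduces the sample regression of one variable in $C$ on the others.

**Lemma 8** *For the set $C$ of Lemma 7, there is an $i\in C$ such that $\Sigma(S)_C^{-1}e_i=S_C^{-1}e_i$ for all $S\in\mathbb S_+$.*

**Proof:** Put $\xi=S-\Sigma(S)$. The roots $\lambda$ of $|\Sigma_C+\lambda\xi_C|=0$ are real. Choose an open set of ordinary points of $\mathbb S_+$ on which they are analytic and have constant multiplicities. Because $|S_C|$ divides $p$, each root defines a focal map $Z=\Sigma+\lambda\xi$ after this set is shrunk. We proceed in three steps.

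*Step I. We compute the normal space of each focal map.* The matrix $Z_C$ has constant rank on $\mathcal Z$, so $uu'\in\mathcal N$ for every $u\in\ker Z_C$. By Lemma 4(iv), this kernel is spanned by a single vector $u$, which we may choose analytically. After shrinking again, the support $P\subseteq C$ of $u$ and the set $J=\{j\notin P:(Zu)_j=0\}$ are constant. Note that $C\subseteq P\cup J$. We claim that
$$\mathcal N=\{u\circ w:\ \operatorname{supp}w\subseteq P\cup J,\ (Zw)_P=0\}.\tag{8}$$
For $w$ as on the right, differentiating $(Zu)_{P\cup J}=0$ along $\mathcal Z$ gives $w'(dZ)u=-w'Z\,du=0$. So $u\circ w\in\mathcal N$.

Conversely, every $B\in\mathcal N$ has the form $u\circ w$. Since $Z(DSD)=DZ(S)D$ for diagonal $D$ near $I$, the matrix $BZ$ has zero diagonal:
$$u_j(Zw)_j+w_j(Zu)_j=0\quad\text{for all }j.$$
For $j\in P$ this gives $(Zw)_j=0$, and for $j\notin P\cup J$ it gives $w_j=0$. This proves Equation 8.

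*Step II. We show that $P\ne C$.* Suppose that $P=C$. Rescale the variables so that $u=1_C$ at the point considered. The equations $(Zw)_C=0$ in (8) have rank $\#C-1$, so $\mathcal Z$ has codimension $\#J+1$. Rescalings move $u$ in every direction of $\mathbb R^C$. Hence the points of $\mathcal Z$ at which $u$ is proportional to $1_C$ form a manifold of codimension $\#J+\#C$ in $\mathbb S$. This manifold is therefore open in the linear space
$$\mathcal V=\{Z\in\mathbb S:(Z1_C)_{C\cup J}=0\}.$$

Regard $F(Z+\tau Y)$ as a rational function of $Z\in\mathcal V$, $Y\in\mathbb S$, and $\tau$. Lemma 4(ii) shows that its order in $\tau$ at $\tau=0$ is zero. Since $Z_*\in\mathcal V$, Lemma 7 shows that this order is positive, a contradiction.

*Step III. We show that the supports are nested.* Let $\lambda\neq\tilde\lambda$ be two roots, with associated $Z,u,P$ and $\tilde Z,\tilde u,\tilde P$. Then $u'\Sigma\tilde u=0$. Take $w,\tilde w\in\mathbb R^C$ with $(Zw)_P=0$ and $(\tilde Z\tilde w)_{\tilde P}=0$. Choose numbers $c,\tilde c$ so that
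$$B=u\circ(w-cu),\qquad\tilde B=\tilde u\circ(\tilde w-\tilde c\tilde u)$$
are orthogonal to $\Sigma$. By Equation 8 and Lemma 4(i), both $Q_Z$ and $Q_{\tilde Z}$ vanish on the pair $(B,\tilde B)$. Since $g$ is an affine combination of these two forms,
$$0=g(B,\tilde B)=2\,(\tilde u'\Sigma w)(u'\Sigma\tilde w).$$
One of the two factors must vanish identically, say the first. Because $Z_C\tilde u=(1-\lambda/\tilde\lambda)\Sigma_C\tilde u$, the vector $Z_C\tilde u$ is then orthogonal to every $w$ that is orthogonal to $Z_C\mathbb R^P$. So $Z_C\tilde u\in Z_C\mathbb R^P$, and $\tilde u\in\mathbb R^P+\ker Z_C=\mathbb R^P$. That is, $\tilde P\subseteq P$.

The supports thus form a chain of proper subsets of $C$, so some $i\in C$ belongs to none of them. The vector $\Sigma_C^{-1}e_i$ is $\Sigma_C$-orthogonal to every eigenvector of $\Sigma_C^{-1}\xi_C$ with nonzero eigenvalue. Hence it lies in $\ker\xi_C$, which says that $S_C\Sigma_C^{-1}e_i=e_i$. This identity extends from an open set to $\mathbb S_+$ by rationality and continuity. $\Box$

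**Proof of Theorem 2:** We use induction on $n$ and, for fixed $n$, on the number of edges. The function $\prod_i s_{ii}$ belongs to the empty graph. For any other $F$, take $C$ and $i$ from Lemmas 7 and 8, and put
$$P=C\setminus\{i\},\qquad v=|S_C|/|S_P|,\qquad w=vS_C^{-1}e_i,\qquad F_1=F\,s_{ii}/v .$$

We first show that $F_1$ is admissible. We have $w_i=1$ and $\nabla\log v=ww'/v$. By Lemma 8, the vector $x=\Sigma w/v$ satisfies $x_C=e_i$, and so $w'\Sigma w=v$. Hence $K=W-ww'/v$ is positive semidefinite with kernel spanned by $x$. It follows that $|K+aa'|=\kappa(x'a)^2$ for all vectors $a$, with some $\kappa>0$. Thus
$$W_1=\nabla\log F_1=K+e_ie_i'/s_{ii}$$
is positive definite, $|W|=\kappa/v$, and $|W_1|=\kappa/s_{ii}$. So $F_1$ satisfies Equation 4, and it is clearly invariant. From $W_1x=e_i/s_{ii}$ we also obtain
$$(W_1^{-1})_{ii}=s_{ii},\qquad (W_1^{-1})_{ij}=0\quad(j\in P).\tag{9}$$

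At $I+\rho E_{jl}$, the ratio $F/F_1$ equals $1-\rho^2$ if $\{j,l\}$ joins $i$ to $P$, and equals $1$ otherwise. By Lemma 6, $F_1$ has $\#P\ge1$ fewer edges than $F$. By induction $F_1=F_{\mathcal G_1}$ for some DAG $\mathcal G_1$. Then $W_1(S)^{-1}$ is the covariance matrix fitted to $S$ by the regressions of $\mathcal G_1$.

It remains to restore the deleted regression without creating a cycle. We claim that $\mathcal G_1$ has no v-structure $a\to k\leftarrow b$ in which $k$ is $i$ or an ancestor of $i$. Suppose that it has one, and choose a directed path from $k$ to $i$. Let $S$ be the covariance matrix of the following system. The variables $X_a,X_b$ have unit variances and correlation $\rho\ne0$. The variable $X_k$ is $X_a+X_b$ plus independent noise. Each later variable on the path is its predecessor plus independent noise, and all remaining variables are independent noise. The regressions of $\mathcal G_1$ recover this system, except that they replace $\rho$ by zero. The fitted variance of $X_i$ is then $s_{ii}-2\rho$, contrary to Equation 9.

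The subgraph on $i$ and its ancestors therefore has no v-structures, so its skeleton is chordal. Maximum cardinality search started at $i$ orients this skeleton acyclically, without v-structures, and with no arc into $i$ (Tarjan and Yannakakis, 1984). No arc enters this subgraph from outside. The reorientation thus gives a DAG with the same skeleton and v-structures as $\mathcal G_1$, and hence with the same model (Verma and Pearl, 1990).

We may consequently assume that $i$ has no parents in $\mathcal G_1$. By Equation 9, $X_i$ is uncorrelated with $X_j$, $j\in P$, throughout this model. So no member of $P$ is a descendant of $i$. Adding the arcs from $P$ to $i$ yields a DAG $\mathcal G$, and $F_{\mathcal G}=F_1v/s_{ii}=F$. $\Box$

## 5 Consequences for Model Choice

**Theorem 9** *For a model that satisfies Assumption 1, the following are equivalent.*

*(a) The model satisfies Assumption 2.*

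*(b) Its maximum likelihood estimator is rational.*

*(c) It is a Gaussian DAG model.*

**Proof:** Lemma 1 shows that (a) implies (b). Under (b), the function $e^f$ is invariant and admissible, so it equals some $F_{\mathcal G}$ by Theorem 2. Equation 2 then gives (c). Finally, the prior that yields Equation 1 has a positive density on the parameters of the DAG model, so (c) implies (a). $\Box$

There is also an algebraic version. The *maximum likelihood degree* of an irreducible complex variety $\mathcal X$ of symmetric matrices is the number of critical points of $\ell(\cdot,S)$ among the smooth invertible points of $\mathcal X$, for generic complex $S$.

**Theorem 10** *Let $\mathcal X$ be an irreducible variety that is preserved by the maps $W\mapsto DWD$, for nonsingular diagonal $D$, and in which the real positive-definite matrices are Zariski dense. Then $\mathcal X$ has maximum likelihood degree one if and only if it is the Zariski closure of the precision matrices of a Gaussian DAG model.*

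**Proof:** Améndola et al. (2023, Theorem 3.5) prove that the irreducible cones of maximum likelihood degree one correspond bijectively to the homogeneous rational solutions $F$ of Equation 4. The cone is the closure of the image of $\nabla\log F$, and $\nabla\log F(S)$ is the unique critical point. Applied to $F_{\mathcal G}$, this gives one direction.

Conversely, uniqueness of the critical point makes $F$ real and invariant. Let $W_0$ be a smooth positive-definite point of $\mathcal X$. It is a nondegenerate critical point for $S=W_0^{-1}$. So for generic real $S$ near $W_0^{-1}$, the unique critical point is real and close to $W_0$. Thus $F$ is admissible, and Theorem 2 applies. $\Box$

The structural equation models described after Assumption 1 have rational parameterizations, so their Zariski closures are irreducible. Such a model therefore has maximum likelihood degree one exactly when it imposes the same polynomial constraints on the observed covariances as some DAG model. Suppose, for example, that it imposes a tetrad or Verma constraint which does not follow from its conditional independence assertions. Then its maximum likelihood degree exceeds one, and no prior with full support gives it a closed-form marginal likelihood.

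Our last consequence concerns Equation 1 itself. Its exponents correspond to the standard imset of the DAG (Studený, 2005). Similar exponents have been used to build scores for graphs with hidden confounding (Andrews, Cooper, Richardson, and Spirtes, 2022; Hu and Evans, 2022). We show that no other choice of exponents turns Equation 1 into an exact Gaussian marginal likelihood. Invariance need not be assumed here.

**Corollary 11** *Let $m_c$ have a normal-Wishart prior, and let $c_C$ be real numbers indexed by the nonempty sets of variables. Suppose that a prior with support $\mathbb R^n\times M$ satisfies*
$$p(d\mid m)=\kappa_N\prod_C p(d^C\mid m_c)^{c_C}$$
*for all samples of size $N>n$, with constants $\kappa_N$. Then $m$ is the model of a DAG, and*
$$c_C=\#\{i:\mathrm{fa}(i)=C\}-\#\{i:\mathrm{pa}(i)=C\}.$$

**Proof:** The convergence $f_N\to f$ in Lemma 1 does not use invariance of $M$. It gives $f(S)=\sum_Cc_C\log|S_C|+\text{constant}$. Since $f(S)\ge\log|S|$ for all positive diagonal $S$, we have $\sum_{C\ni i}c_C=1$ for every $i$. By Equation 2, the model satisfies Assumption 1. It also satisfies Assumption 2, so $e^f=F_{\mathcal G}$ by Theorem 9. The principal minors are distinct irreducible polynomials, and therefore the exponents agree. $\Box$

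## 6 Discussion

Among Gaussian models that do not depend on origins and units, the method of Geiger and Heckerman already covers every model that has a closed-form score in the sense of Assumption 2. A larger class of models requires either a wider class of formulas or a choice of units. Exact series for nondecomposable graphs (Uhler, Lenkoski, and Richards, 2018) illustrate the first alternative. Colored graphical models with explicit normalizing constants (Chojecki, Graczyk, Ishi, and Kołodziejek, 2026) illustrate the second.

Neither invariance nor positivity can be dropped from Theorem 2. The function $(\operatorname{tr}S/n)^n$, which belongs to the model $W=cI$, is admissible but is not invariant for $n\ge2$. For $n=2$, the function $-s_{12}^2$ satisfies Equations 4 and 5, but its logarithmic gradient is nowhere positive definite. We have not classified the solutions without invariance, although the results of Section 3 apply to all admissible ones.

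## Appendix

We prove Lemma 7 by letting one residual variance tend to zero. We first describe this limit and establish two lemmas that control it.

Let $F$ be admissible, and suppose that every positive diagonal matrix is a model point. Then $|S|\le F(S)\le\prod_is_{ii}$ on $\mathbb S_+$. Let $D_\eta$ multiply one variable $X_j$ by $\eta$, and put
$$F_\eta(S)=\eta^{-2}F(D_\eta SD_\eta).$$
These admissible functions obey the same two bounds. Hence we can write $F_\eta=p_\eta/q_\eta$, where $p_\eta$ and $q_\eta$ are polynomial in $(\eta,S)$, are coprime for each $\eta\ne0$, and satisfy $p_0q_0\not\equiv0$. We call $F_0=p_0/q_0$ the *contraction* of $F$ in $X_j$.

The function $F_\eta(S)$ is analytic near $(0,S)$ whenever $p_0q_0(S)\ne0$. Equation 4 and Lemma 5 therefore show that $F_0$ is admissible. By concavity, $F_\eta\to F_0$ everywhere on $\mathbb S_+$. The contraction obeys the same bounds. It is preserved by rescaling $X_j$, and by every rescaling that preserves $F$.

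**Lemma 12** *There are constants $c,\delta>0$, depending only on $n$, with the following property. If $I$ is a model point of an admissible function, then there is an orthogonal projection $\Pi$ of $\mathbb S$ such that*
$$\|W(S_1)-W(S_2)+\Pi(S_1-S_2)\|\le c\,\varepsilon\,\|S_1-S_2\|\tag{10}$$
*whenever $S_1$ and $S_2$ lie within distance $\varepsilon\le\delta$ of $I$.*

**Proof:** All implied constants depend only on $n$. Let $S$ be ordinary and within $\varepsilon$ of $I$. The eigenvalues $\kappa_i$ of $W(S)S$ satisfy
$$\sum_i(\kappa_i-1-\log\kappa_i)=f(S)-\log|S|\le\operatorname{tr}S-n-\log|S|=O(\varepsilon^2).$$
So $W(S)=I+O(\varepsilon)$. Let $\Pi_S$ be the orthogonal projection on the range of $H(S)$. Lemma 5(ii) and Equation 6 give $H(S)=\Pi_S+O(\varepsilon)$ and $\mathrm{II}=O(1)$.

The derivative of $\Pi_S$ is bounded by a constant times $\|\mathrm{II}\|\,\|H\|$. On a segment between ordinary points, $\Pi_S$ is a bounded rational function of one variable, so it has no jumps. Thus $\Pi_S$ is Lipschitz and has a limit $\Pi$ as $S\to I$. Integrating $H=\Pi+O(\varepsilon)$ along segments gives Equation 10 for ordinary points, and continuity gives it in general. $\Box$

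A further integration gives
$$f(I+Y)=\operatorname{tr}Y-\tfrac12\langle Y,\Pi Y\rangle+O(\|Y\|^3),\tag{11}$$
uniformly in $F$. Hence $\Pi$ commutes with the sign changes that preserve $F$, and it varies continuously with $F$ under pointwise convergence.

The next lemma shows that a factor $|S|$ of a contraction must be present before the limit is taken, provided that there is enough symmetry. Index the variables by $0,\dots,n-1$, and consider the identities
$$(SW)_{j0}=\theta_j\,\big(1-(SW)_{jj}\big)\qquad(j\neq0).\tag{12}$$
The $j$th identity says that $F$ is preserved by the one-parameter group with infinitesimal action $X_0\mapsto X_0+tX_j$, $X_j\mapsto(1+\theta_jt)X_j$. The factors of $p$ and $q$ are then *semi-invariant*: each element of the group multiplies them by constants.

At a matrix $v\oplus A$ with $A$ positive definite, these groups move the off-diagonal block in every direction. Two facts follow. A nonzero semi-invariant polynomial cannot vanish at $v\oplus A$ for an open set of pairs $(v,A)$. If it vanishes at $0\oplus A$ for an open set of matrices $A$, then it is divisible by $|S|$.

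**Lemma 13** *Let $F_\eta$, $0\le\eta\le1$, be a contraction family. Suppose that, after a fixed linear change of variables, each $F_\eta$ satisfies Equation 12 with coefficients $\theta_j(\eta)\in[-1,1]$ that are continuous in $\eta$. If $|S|$ divides the reduced numerator of $F_0$, then it divides that of $F_1$.*

**Proof:** For $F=F_\eta$, write
$$W(v\oplus A)=\begin{pmatrix}k&h'\\h&B\end{pmatrix}.$$
Then $k=\partial_vF/F$, and
$$(Ah)_j=\theta_j(1-(AB)_{jj}),\qquad kv+\langle A,B\rangle=n,\qquad k|B|-h'\operatorname{adj}(B)h=1/F.\tag{13}$$
Restrict $A$ to a compact ball of positive-definite matrices. If $B$ is positive semidefinite and $kv\geq0$, the first two equations bound $B$ and $h$. In that case $h'\operatorname{adj}(B)h\le c_1$, for a constant $c_1$ that does not depend on $v$ or $\eta$.

Since $F_0\ge|S|$ on $\mathbb S_+$, the factor $|S|$ occurs in $F_0$ exactly once. So for $A$ in a smaller ball, $F_0(v\oplus A)=vG(v,A)$, with $G$ analytic and positive near $v=0$. For $F_0$, both $B=\nabla_A\log G$ and $h$ are analytic there, and $kv\to1$ as $v\to0$. The last equation of (13) gives $|B|=1/G$ at $v=0$. As $B$ is positive definite for $v>0$, it is positive definite at $v=0$ too. Therefore, for small $\delta>0$, the inequalities
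$$B>0,\qquad k<0,\qquad 1/F<-c_1-1\tag{14}$$
hold for $F_0$ at $v=-\delta$.

The polynomials $p_0,q_0$ are limits of semi-invariants and so are semi-invariant. We can thus choose $\delta$ and $A$ with $p_0q_0((-\delta)\oplus A)\ne0$. Then (14) also holds at $v=-\delta$ for $F_\eta$, for some $\eta>0$ and an open set of matrices $A$.

Fix such $\eta$ and $A$, and let $v$ increase from $-\delta$. The quantities $k,B,h,F$ are rational in $v$. Suppose that $v_1<0$ is the first value at which $k$, $B$, or $h$ has a pole, $k$ vanishes, or $B$ becomes singular. On $[-\delta,v_1)$ we have $kv>0$, so $k,B,h$ are bounded. Since $k<0$, the function $F$ remains negative and decreases in absolute value. Equation 13 then gives $k|B|<-1$ on this interval. So none of the listed events can occur at $v_1$.

Thus $F_\eta(v\oplus A)$ is negative for $-\delta\le v<0$, while it is positive for $v>0$. Hence $p_\eta q_\eta$ vanishes at $0\oplus A$ for an open set of $A$, and is divisible by $|S|$. This factor cannot divide $q_\eta$, because $F_\eta$ is bounded on bounded subsets of $\mathbb S_+$. Finally, $F_1$ differs from $F_\eta$ by a linear change of variables. $\Box$

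**Proof of Lemma 7:** Call a set $C$ *saturated* if $|S_C|$ divides the numerator of $F_C$. Singletons are saturated. Choose a saturated set $C$ of largest size.

If $C$ contains all the variables, then $\#C\geq2$, because $F\neq\prod_is_{ii}$. The polynomial $q$ is semi-invariant under rescalings and is not divisible by $|S|$. It is therefore nonzero at some $Z_*$ with $Z_*1_C=0$, and the lemma follows.

Assume from now on that $C$ is proper. By hypothesis, $F_C$ belongs to a DAG on $C$. Since $|S_C|$ divides its numerator, some vertex $i$ of this DAG has parent set $P=C\setminus\{i\}$. Replace $X_i$ by $X_0=\sum_{j\in C}X_j$, and express $F$ in the new variables. This change has determinant one and does not alter the form of $F_C$. So every positive diagonal matrix is again a model point.

The function $F$ is still preserved by rescaling $X_l$ for $l\notin C$. The original rescaling of $X_j$, $j\in P$, now gives the $j$th identity of (12) with $\theta_j=1$. Let $F_\eta$ be the contraction family in $X_0$. It satisfies these identities with $\theta_j=\eta$. In particular, $F_0$ is preserved by the *shears* $X_0\mapsto X_0+tX_j$, $j\in P$. Let $\Pi$ be the projection that Lemma 12 associates with $F_0$.

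*Step I. We show that $\Pi E_{0l}=0$ for every $l\notin C$.* The sign changes of $X_0$ and of $X_l$ commute with $\Pi$, and only the multiples of $E_{0l}$ are reversed by both. So $\Pi E_{0l}$ is $0$ or $E_{0l}$. Suppose the latter. Restrict all functions to the variables in $C\cup\{l\}$, and contract $F_0$ in each $X_j$, $j\in P$, in turn. Call the resulting invariant function $F^*$.

Every function in these further families is preserved by the shears and by rescaling $X_0$ and $X_l$. By Equation 11, the coefficient of $\rho^2$ in $f(I+\rho E_{0l})$ starts at $-1$, is always $0$ or $-1$, and varies continuously. Lemma 6 therefore gives
$$F^*(I+\rho E_{0l})=1-\rho^2 .$$

For the rest of this step, replace $X_0$ by $X_0-X_l$. The identities (12) for $j\in P$ keep their form, and the rescaling of $X_l$ gives the identity for $j=l$ with $\theta_l=-1$. So every family in the chain from $F_{C\cup\{l\}}$ to $F^*$ has the symmetry required in Lemma 13.

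In these coordinates, the former matrix $I+\rho E_{0l}$ dominates $\frac12(v\oplus I)$ when $v=1-\rho$ is small. Monotonicity and homogeneity give $F^*(v\oplus A)=O(v)$ as $v\downarrow0$, for every positive-definite $A$. Hence $|S|$ divides the numerator of $F^*$. Applying Lemma 13 backward along the chain, we find that $C\cup\{l\}$ is saturated. This contradicts the choice of $C$.

*Step II. We show that the $(0,l)$ entries of $\nabla\log F_0$ vanish identically for $l\notin C$.* Let $\Sigma$ be a model point of $F_0$ near $I$. A small shear makes $\Sigma_{0j}=0$ for all $j\in P$, and it does not change $(\Sigma^{-1})_{0l}$. Let $\tilde\Sigma$ be the model point obtained by then changing the sign of $X_0$.

The difference $\Sigma-\tilde\Sigma$ is a combination of the matrices $E_{0l}$, so it is annihilated by $\Pi$. Equation 10 gives
$$\|\Sigma^{-1}-\tilde\Sigma^{-1}\|\le c\,\varepsilon\,\|\Sigma-\tilde\Sigma\|,$$
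which forces $\Sigma=\tilde\Sigma$ when $\varepsilon$ is small. Thus $(\Sigma^{-1})_{0l}=0$. The claim follows near $I$, and by rationality everywhere.

If $\#C=1$, then $F_0=F$ and this argument applies to every singleton. It makes $W(S)$ diagonal, so that $F=\prod_is_{ii}$. Hence $\#C\ge2$.

*Step III. We pass from $F_0$ back to $F$.* The zero set of $p_0q_0$ is preserved by the shears and by rescaling $X_0$. So we can choose $S_*\in\mathbb S_+$ outside it with $(S_*)_{00}=1$ and $(S_*)_{0j}=0$ for $j\in P$. The gradient $W_\eta(S)$ of $\log F_\eta$ is analytic near $(0,S_*)$. By Lemma 5(ii) and Equation 6, the nonzero eigenvalues of $H_\eta(S)$ are bounded away from zero at the nearby ordinary points with $\eta\ne0$. By continuity, the rank of $H_\eta(S)$ is constant in a neighborhood of $(0,S_*)$.

Restrict $W_\eta$ to an affine space through $S_*$ complementary to $\ker H_0(S_*)$, with coordinate $t$ centered at $S_*$. This gives parameterizations $W(\eta,t)$, analytic in $(\eta,t)$, of the manifolds $\mathcal W$ of Section 3 for the functions $F_\eta$. By Step II, $W(\eta,t)_{0l}=\eta\chi_l(\eta,t)$ with $\chi_l$ analytic. For data of the form
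$$S+\eta^{-1}\sum_{l\notin C}\gamma_lE_{0l},\tag{15}$$
the function $\ell$ on this manifold equals
$$\ell(W(\eta,t),S)+2\sum_{l\notin C}\gamma_l\,\chi_l(\eta,t).$$
This expression is analytic at $\eta=0$. By Lemma 3, it has a nondegenerate critical point at $t=0$ when $(\eta,S,\gamma)=(0,S_*,0)$. It therefore has a critical point $t$ near zero for all nearby $(\eta,S,\gamma)$. By Lemma 3(i), $F_\eta=1/|W(\eta,t)|$ at the matrix (15) whenever that matrix is regular. So $F_\eta$ is uniformly bounded on these matrices.

Let $Z_*$ be $S_*$ with row and column $0$ replaced by zeros. In the original variables, $Z_*1_C=0$. The condition $(Z1_C)_C=0$ becomes $Z_{00}=0$ and $Z_{0j}=0$ for $j\in P$. Take such a $Z$ near $Z_*$, a regular $Y\in\mathbb S_+$, and a small $\tau>0$, and put $\eta=(\tau Y_{00})^{1/2}$. Then $D_\eta^{-1}(Z+\tau Y)D_\eta^{-1}$ has the form (15), with $S$ near $S_*$ and $\gamma_l=Z_{0l}+O(\eta)$. Consequently,
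$$F(Z+\tau Y)=O(\eta^2)=O(\tau).$$

This is the required limit. It also shows that $p$ vanishes on the linear space $\{Z:(Z1_C)_C=0\}$. The rescalings of this space are Zariski dense in the hypersurface $|S_C|=0$, and so $|S_C|$ divides $p$. $\Box$
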